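# An elementary proof of posterior contraction in the spectral analysis of locally stationary processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Kirch, Lee and Meyer estimate a time-varying spectral density by combining the dynamic Whittle likelihood with a bivariate Bernstein-Dirichlet process prior. For sample size $T$ and window width $2m+1$, they prove sup-norm posterior consistency and the $L_2$-norm contraction rate $\max\{m^{-1/4},(m/T)^{1/8}\}$. A short, self-contained proof of their theorem is given. One summation by parts replaces the empirical process theory, and the prior mass is read off from an explicit density. Under the same assumptions, the argument yields the sharper rate $\max\{m^{-1/4},(\ln T/T)^{1/6}\}$.

## 1 Introduction

The second order structure of a locally stationary time series (Dahlhaus, 1997) is described by a spectral density $f_0(u,\lambda)$ that depends on rescaled time $u$ as well as on frequency $\lambda$. Bayesian estimates of spectral densities usually rest on a pseudo-likelihood in the spirit of Whittle (1957). Since this is not the density of the data, standard results on posterior contraction do not apply directly.

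For stationary Gaussian series, Choudhuri et al. (2004) and Ghosal and van der Vaart (2007) overcome this by a contiguity argument. For stationary non-Gaussian series, Tang et al. (2021) adapt a theorem of Shalizi (2009) and deduce consistency from a uniform law of large numbers for the log-likelihood. For locally stationary series, Tang et al. (2023) introduce the *dynamic Whittle likelihood*, which is built from the moving periodogram of Häfner and Kirch (2017). Their Theorem 3.2 establishes posterior consistency and a contraction rate. All our references to that work are to its arXiv version, which contains the only proof of the theorem that we have seen.

Most of that proof is spent on the uniform law. The likelihood is split into six subsequences of independent blocks. These are treated by symmetrization, the Kolmogorov-Tikhomirov entropy bound, Hoeffding's inequality and a weak law for triangular arrays. Further cited results supply the moments of the moving periodogram, the measurability of suprema, the compactness of a Lipschitz class and a small-ball bound for the Dirichlet distribution.

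The proof given here uses none of these results. The moving periodogram runs through the $m$ Fourier frequencies repeatedly, and we call one such run a *sweep*. The ordinates of a sweep lie on a line segment in the time-frequency square. Along this segment, the reciprocal of every admissible spectral density has increments $O(1/m)$. Summation by parts therefore bounds the stochastic error of the sweep, for all parameters at once, by partial sums that do not involve the parameter. A variance calculation shows that these are of order $\sqrt m$. The sweeps are then added by the triangle inequality, so their mutual dependence never has to be studied. The resulting error $m^{-1/2}$ is all that the theorem requires.

Several ingredients are borrowed. The reduction to a uniform law and a prior mass bound follows Tang et al. (2023). Replacing the data by the innovations in a Fourier transform is classical (Brockwell and Davis, 1991, Section 10.3). For moving periodograms, this approximation and the inverse-square decay of covariances are due to Häfner and Kirch (2017), and we prove the little that we need of both. Summation by parts is the device behind Koksma's inequality (Kuipers and Niederreiter, 1974), and weights of bounded variation are familiar from empirical spectral processes (Dahlhaus and Polonik, 2009). As in Ghosal (2001) and Tang et al. (2023), the prior mass is bounded by perturbing the coefficients of one Bernstein polynomial. Our contributions are the sweep-by-sweep argument and a shorter prior calculation that treats the scale and the Dirichlet weights jointly.

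Section 2 recalls the likelihood, and Section 3 describes the prior and states the results. Section 4 contains a short discussion. The model is defined in Appendix A, and all proofs are in Appendix B.

## 2 Dynamic Whittle likelihood

Let $X_t=X_{t,T}$, $t=-m+1,\dots,T+m$, be observations of a locally stationary process with filter functions $a_0(\cdot,h)$, as in Definition S.1 of Appendix A. Its time-varying spectral density (tv-PSD) is

$$f_0(u,\lambda)=\frac1{2\pi}\Big|\sum_{h\in\mathbb Z}a_0(u,h)e^{-\mathrm i\pi\lambda h}\Big|^2,\qquad (u,\lambda)\in[0,1]^2 .$$

Write $N=2m+1$, $\lambda_j=2j/N$ and $\mathrm{mod}(t)=1+((t-1)\bmod m)$.

**Definition 1** (Moving periodogram)**.** For $t=1,\dots,T$, the *moving periodogram ordinate* at the point $z_t=(t/T,\lambda_{\mathrm{mod}(t)})$ is

$$\mathrm{MI}_t=\frac1{2\pi N}\Big|\sum_{\nu=0}^{2m}X_{\nu+t-m}\,e^{-\mathrm i\pi\nu\lambda_{\mathrm{mod}(t)}}\Big|^2 .$$

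Fix a thinning factor $i\in\{1,2,3\}$ and let $B=\lceil (T-m)/(im)\rceil$. The $l$-th *sweep* is

$$J_l=\{i(l-1)m+j:\ j=1,\dots,m\}\cap\{1,\dots,T\}.$$

The sweeps $J_1,\dots,J_B$ have $m$ elements each, while $J_{B+1}$ may be shorter or empty.

**Definition 2** (Dynamic Whittle likelihood)**.** Let $\mathcal T$ be either $J_1\cup\dots\cup J_B$ or $J_1\cup\dots\cup J_{B+1}$. The *dynamic Whittle likelihood* with thinning factor $i$ is

$$L^{(i)}_{DW}(f)=\prod_{t\in\mathcal T}\frac1{f(z_t)}\exp\Big(-\frac{\mathrm{MI}_t}{f(z_t)}\Big).$$

The first choice of $\mathcal T$ gives equation (2.4) of Tang et al. (2023). The second gives their variant with a final incomplete sweep, which for $i=1$ is their equation (2.3). We treat both choices together, under their assumptions.

**Assumption $\mathcal A$.1.** *As $T\to\infty$, we have $m\to\infty$ and $m^3=O(T^2)$.*

**Assumption $\mathcal A$.2.** *(a) $\sup_{u\in[0,1]}\sum_h|h\,a_0(u,h)|<\infty$. (b) $\inf f_0>0$.*

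## 3 Bayesian inference for the tv-PSD

### 3.1 Bivariate Bernstein-Dirichlet process prior

The parameter space is

$$\Theta=\big\{f\in C^1([0,1]^2):\ \delta\leqslant f\leqslant M_0,\ \|\partial_1f\|_\infty\leqslant M_1,\ \|\partial_2f\|_\infty\leqslant M_2\big\},$$

with the Borel $\sigma$-field of the sup-norm. As in Tang et al. (2023), $f_0$ belongs to $\Theta$, and the positive constants $\delta,M_0,M_1,M_2$ are such that it satisfies all four bounds strictly. For $p\in\{2,\infty\}$, put $U_p(r)=\{f\in\Theta:\|f-f_0\|_p<r\}$. Complements are taken in $\Theta$.

The prior is a bivariate form of that of Petrone (1999). Let $\beta(\cdot\,;a,b)$ denote the beta density.

**Assumption $\mathcal A$.3** (The prior)**.** *The measure $\Pi_{BD}$ is the law of*

$$f(u,\lambda)=\tau\sum_{p=0}^{k_1-1}\sum_{q=0}^{k_2-1}G(R_{pq})\,\beta(u;p+1,k_1-p)\,\beta(\lambda;q+1,k_2-q),$$

*where $R_{pq}=(\frac p{k_1},\frac{p+1}{k_1}]\times(\frac q{k_2},\frac{q+1}{k_2}]$, and $G,k_1,k_2,\tau$ are independent with the following laws.*

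*(a) $G$ is a Dirichlet process with weight $M>0$ and base probability measure $G_0$, which has a continuous density $g_0$ with full support on $[0,1]^2$.*

*(b) $k_1$ and $k_2$ have positive probability mass functions $\rho_1$ and $\rho_2$ on $\{1,2,\dots\}$.*

*(c) $\tau$ has a continuous density $\pi_\tau$ with full support on $(0,\infty)$.*

*(d) For statements about rates, $-\ln\rho_j(k)=O(k^2\ln k)$ for $j=1,2$, and full support means that $g_0$ and $\pi_\tau$ are positive.*

Part (d) makes explicit how full support is used for rates in the original proof, which needs lower bounds on $\pi_\tau$ and on the Dirichlet parameters. The remark in Section B.4 shows that support in the topological sense alone gives no polynomial rate. For consistency the topological sense is enough.

The following bound is Theorem 3.1 of Tang et al. (2023). We prove it afresh in Section B.3.

**Theorem 3.1.** *Under Assumption $\mathcal A$.3 (a)–(c), $\Pi_{BD}(U_\infty(r))>0$ for every $r>0$. If (d) holds as well, then*

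$$-\ln\Pi_{BD}(U_\infty(r))=O\big(r^{-4}\ln(1/r)\big)\qquad\text{as } r\to0 .$$

In particular, the restricted prior $\Pi_0=\Pi_{BD}(\,\cdot\mid\Theta)$ is well defined.

### 3.2 Posterior consistency and contraction rate

The posterior probability of a measurable set $A\subset\Theta$ is

$$\Pi^{(i)}_T(A)=\frac{\int_AL^{(i)}_{DW}(f)\,\Pi_0(\mathrm df)}{\int_\Theta L^{(i)}_{DW}(f)\,\Pi_0(\mathrm df)} .$$

The main theorem is proved in Section B.4.

**Theorem 3.2** (Posterior consistency and contraction rate)**.** *Let Assumptions $\mathcal A$.1, $\mathcal A$.2 and $\mathcal A$.3 (a)–(c) hold, and let $i\in\{1,2,3\}$.*

*(a) For every $r>0$, $\Pi_T^{(i)}(U_\infty^c(r))\to0$ in probability as $T\to\infty$.*

*(b) If $\mathcal A$.3 (d) holds as well, then for every sequence $M_T\to\infty$,*

$$\Pi_T^{(i)}\big(U_2^c(M_Tr_T)\big)\to0\ \text{ in probability},\qquad r_T=\max\Big\{m^{-1/4},\Big(\frac{\ln T}T\Big)^{1/6}\Big\}.$$

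*Remark.* Since $(\ln T/T)^{1/6}\leqslant T^{-1/8}\leqslant(m/T)^{1/8}$ for large $T$, part (b) also holds with $\max\{m^{-1/4},(m/T)^{1/8}\}$ in place of $r_T$. The theorem therefore contains Theorem 3.2 of Tang et al. (2023). Their rate is at best $T^{-1/12}$, whereas $m\propto T^{2/3}$ now gives $(\ln T/T)^{1/6}$.

## 4 Discussion and outlook

The proof has two by-products. Part (b) of Theorem 3.2 and inequality (B.3) give the sup-norm contraction rate $r_T^{1/2}$. Moreover, consistency needs only a finite innovation variance, as shown in the remark in Section B.2. This admits the Student and Pareto innovation laws without a fourth moment that appear in the simulations of Tang et al. (2023).

We do not claim that $r_T$ is optimal. The argument ignores cancellation between sweeps, and it does not use that the stochastic error of the log-likelihood ratio is smaller near $f_0$. For the same reasons, the window that minimizes $r_T$ should not be read as practical advice.

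## Appendix A. Locally stationary time series

**Definition S.1** (Locally stationary process)**.** Let $\ell(h)=1$ for $|h|\leqslant1$ and $\ell(h)=|h|\ln^{1+\kappa}|h|$ otherwise, where $\kappa>0$. Let $\{\varepsilon_t\}$ be i.i.d. with mean $0$, variance $1$ and finite fourth moment. The array

$$X_{t,T}=\sum_{h\in\mathbb Z}a_{t,T}(h)\,\varepsilon_{t-h}$$

is *locally stationary* with real filter functions $a_0(\cdot,h)$ if, for some constant $K$,

$$|a_{t,T}(h)|\leqslant\frac K{\ell(h)},\qquad |a_{t,T}(h)-a_0(t/T,h)|\leqslant\frac K{T\ell(h)},\qquad |a_0(u,h)-a_0(v,h)|\leqslant\frac{K|u-v|}{\ell(h)} .$$

These bounds are understood to hold at all observed times, with $a_0(\cdot,h)$ extended beyond $[0,1]$ accordingly. Tang et al. (2023) also bound three derivatives of $a_0(\cdot,h)$, which our proof does not need. We will use that $\sum_h1/\ell(h)<\infty$ and that

$$|a_{s,T}(h)-a_0(t/T,h)|\leqslant\frac{K(m+1)}{T\ell(h)}\qquad\text{for }1\leqslant t\leqslant T,\ |s-t|\leqslant m. \tag{A.1}$$

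## Appendix B. Proofs

Assumptions $\mathcal A$.1 and $\mathcal A$.2 are in force throughout, and $T$ is large. The letters $c$ and $C$ denote positive constants that depend only on the process, the prior, $\Theta$ and the constant in $\mathcal A$.1. Put $n=mB$. The definition of $B$ and Assumption $\mathcal A$.1 give

$$|in-T|\leqslant im,\qquad cT\leqslant n\leqslant T,\qquad m/T\leqslant Cm^{-1/2}.$$

Let $\xi_t=\mathrm{MI}_t-f_0(z_t)$ and $\varphi_f=\ln f+f_0/f$. With integrals taken over $[0,1]^2$,

$$-\frac1n\ln L_{DW}^{(i)}(f)=S(f)+D(f)+\Delta(f)+\int\varphi_{f_0}, \tag{B.1}$$

where

$$S(f)=\frac1n\sum_{t\in\mathcal T}\frac{\xi_t}{f(z_t)},\qquad D(f)=\frac1n\sum_{t\in\mathcal T}\varphi_f(z_t)-\int\varphi_f,\qquad \Delta(f)=\int(\varphi_f-\varphi_{f_0}).$$

Section B.1 deals with $\Delta$ and $D$, and Section B.2 with $S$.

### B.1 Auxiliary deterministic results

**Proposition B.1.** *For all $f\in\Theta$,*

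$$c\|f-f_0\|_2^2\leqslant\Delta(f)\leqslant C\|f-f_0\|_2^2, \tag{B.2}$$

$$\|f-f_0\|_\infty^2\leqslant C\|f-f_0\|_2, \tag{B.3}$$

$$|D(f)|\leqslant Cm^{-1/2}. \tag{B.4}$$

*Proof.* The integrand of $\Delta(f)$ is $x-1-\ln x$ at $x=f_0/f\in[\delta/M_0,M_0/\delta]$. By Taylor's theorem it lies between two positive multiples of $(x-1)^2=(f-f_0)^2/f^2$. This gives (B.2).

Let $a=\|f-f_0\|_\infty$ and $\Lambda=M_0+M_1+M_2$. A point where $|f-f_0|=a$ is a corner of some square in $[0,1]^2$ of side $a/(4\Lambda)\leqslant1/4$. On this square $|f-f_0|\geqslant a/2$, by the derivative bounds. Hence $\|f-f_0\|_2\geqslant a^2/(8\Lambda)$, which is (B.3).

For (B.4), assign to $t=i(l-1)m+j\in J_l$, $l\leqslant B$, the cell $[\frac{l-1}B,\frac lB]\times[\frac{j-1}m,\frac jm]$. These $n$ cells have area $1/n$ and tile the unit square. If $(x,y)$ lies in the cell of $t$, then

$$|t-Tx|\leqslant|t-inx|+|in-T|\leqslant2im,\qquad|\lambda_j-y|\leqslant1/m .$$

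The functions $\varphi_f$ are bounded and Lipschitz, uniformly in $f\in\Theta$. So on this cell $\varphi_f$ differs from $\varphi_f(z_t)$ by at most $C(m/T+1/m)$. The sweep $J_{B+1}$, if present, contributes at most $Cm/n$ to $D(f)$. Thus $|D(f)|\leqslant C(m/T+1/m)\leqslant Cm^{-1/2}$. $\square$

### B.2 Uniform bound for the stochastic term

We first bound sums that do not involve $f$.

**Proposition B.2.** *For every subset $J$ of a sweep, $\mathrm E\big|\sum_{t\in J}\xi_t\big|\leqslant C\sqrt m$.*

*Proof.* Let $\omega_t=\pi\lambda_{\mathrm{mod}(t)}$, and define unit vectors $e_t\in\ell^2(\mathbb Z)$ by

$$e_t(s)=N^{-1/2}e^{-\mathrm i\omega_ts}\,\mathbf 1\{|s-t|\leqslant m\}.$$

Put

$$Y_t=\sum_se_t(s)X_{s,T},\qquad W_t=\sum_se_t(s)\varepsilon_s,\qquad A_t=\sum_ha_0(t/T,h)e^{-\mathrm i\omega_th}.$$

Then $|Y_t|^2=2\pi\mathrm{MI}_t$, $|A_t|^2=2\pi f_0(z_t)$ and $\mathrm E|W_t|^2=1$. Write $\|\cdot\|$ for the norm of $L_2(\mathrm P)$.

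*Step 1: passing to the innovations.* Inserting the series for $X_{s,T}$ gives

$$\begin{aligned}Y_t-A_tW_t={}&\sum_h\sum_se_t(s)\big[a_{s,T}(h)-a_0(t/T,h)\big]\varepsilon_{s-h}\\&+\sum_ha_0(t/T,h)\sum_s\big[e_t(s+h)-e^{-\mathrm i\omega_th}e_t(s)\big]\varepsilon_s .\end{aligned}$$

The $\varepsilon_s$ are orthonormal. By (A.1), the first inner sum therefore has norm at most $K(m+1)/(T\ell(h))$. In the second inner sum, at most $2|h|$ coefficients are nonzero, and these have modulus $N^{-1/2}$. The triangle inequality and Assumption $\mathcal A$.2 (a) yield

$$\|Y_t-A_tW_t\|\leqslant\frac{Cm}T+\sum_h|a_0(t/T,h)|\sqrt{\frac{2|h|}N}\leqslant Cm^{-1/2}.$$

Since $\|A_tW_t\|=|A_t|\leqslant C$, the Cauchy-Schwarz inequality gives

$$2\pi\,\mathrm E\big|\mathrm{MI}_t-f_0(z_t)|W_t|^2\big|\leqslant\|Y_t-A_tW_t\|\,\big(\|Y_t\|+\|A_tW_t\|\big)\leqslant Cm^{-1/2}.$$

As $|J|\leqslant m$, it remains to show that $Q=\sum_{t\in J}f_0(z_t)(|W_t|^2-1)$ satisfies $\mathrm EQ^2\leqslant Cm$.

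*Step 2: the variance.* With $H_{rs}=\sum_{t\in J}f_0(z_t)e_t(r)\overline{e_t(s)}$, we have the finite expansion

$$Q=\sum_sH_{ss}(\varepsilon_s^2-1)+2\sum_{r<s}\operatorname{Re}(H_{rs})\,\varepsilon_r\varepsilon_s . \tag{B.5}$$

Its terms are centered and pairwise uncorrelated, so

$$\mathrm EQ^2\leqslant C\sum_{r,s}|H_{rs}|^2=C\sum_{t,t'\in J}f_0(z_t)f_0(z_{t'})\,|\langle e_t,e_{t'}\rangle|^2 .$$

For $t\neq t'$ in the same sweep, $\omega_t-\omega_{t'}=2\pi(t-t')/N$ and $|t-t'|<N/2$. The inner product is $1/N$ times a geometric sum over the overlap of the two windows. Hence

$$|\langle e_t,e_{t'}\rangle|\leqslant\frac1{N\sin(\pi|t-t'|/N)}\leqslant\frac1{2|t-t'|}.$$

It follows that $\mathrm EQ^2\leqslant Cm\big(1+\sum_{d\geqslant1}d^{-2}\big)\leqslant Cm$. $\square$

Summation by parts now supplies the uniformity in $f$.

**Theorem B.1.** *There are random variables $Z_T$ with $\mathrm EZ_T\leqslant Cm^{-1/2}$ such that $|S(f)+D(f)|\leqslant Z_T$ for all $f\in\Theta$.*

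*Proof.* Consider a nonempty sweep $\{t_0+1,\dots,t_0+p\}$, where $p\leqslant m$. Put $V_j=\xi_{t_0+1}+\dots+\xi_{t_0+j}$ and $g_j=1/f(z_{t_0+j})$. Consecutive points $z_t$ of the sweep differ by $(1/T,2/N)$. Therefore

$$0<g_j\leqslant\frac1\delta,\qquad|g_j-g_{j+1}|\leqslant\frac{M_1+M_2}{\delta^2m},$$

and so

$$\Big|\sum_{j=1}^pg_j\xi_{t_0+j}\Big|=\Big|g_pV_p+\sum_{j=1}^{p-1}(g_j-g_{j+1})V_j\Big|\leqslant C\Big(|V_p|+\frac1m\sum_{j=1}^{p-1}|V_j|\Big).$$

The right-hand side does not depend on $f$, and by Proposition B.2 its mean is at most $C\sqrt m$. Define $Z_T$ by summing these bounds over the sweeps in $\mathcal T$, dividing by $n=mB$ and adding the bound (B.4). There are at most $B+1$ sweeps, so $\mathrm EZ_T\leqslant Cm^{-1/2}$. $\square$

*Remark.* The fourth moment was used only for the first sum in (B.5). This sum has at most $3m$ nonzero terms, and $0\leqslant H_{ss}\leqslant M_0$. If only $\mathrm E\varepsilon_1^2=1$ is assumed, split $\varepsilon_s^2$ according to whether $|\varepsilon_s|\leqslant m^{1/4}$, and center both parts. The variance of the bounded part and the mean of the other bound the $L_1$-norm of the sum by

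$$Cm^{3/4}+Cm\,\mathrm E\big[\varepsilon_1^2\mathbf 1\{|\varepsilon_1|>m^{1/4}\}\big]=o(m).$$

Then still $\mathrm EZ_T\to0$, which is all that the proof of Theorem 3.2 (a) uses.

### B.3 Proof of the prior mass bound in Theorem 3.1

Fix $k\geqslant2$ and condition on $k_1=k_2=k$. Let $b_{p,d}(x)=\binom dpx^p(1-x)^{d-p}$ denote the binomial probabilities. Since $\beta(x;p+1,k-p)=k\,b_{p,k-1}(x)$, a draw from the prior is

$$f(u,\lambda)=\sum_{p,q=0}^{k-1}\theta_{pq}\,b_{p,k-1}(u)\,b_{q,k-1}(\lambda),\qquad\theta_{pq}=k^2\tau\,G(R_{pq}).$$

Choose $\eta>0$ such that $\delta+\eta\leqslant f_0\leqslant M_0-\eta$ and $\|\partial_jf_0\|_\infty\leqslant M_j-2\eta$ for $j=1,2$. Consider the cube

$$\mathcal C_k=\Big\{\theta\in\mathbb R^{k^2}:\ \Big|\theta_{pq}-f_0\Big(\frac p{k-1},\frac q{k-1}\Big)\Big|\leqslant\frac\eta k\ \text{ for all }p,q\Big\}.$$

*Step 1: the cube lies in a small ball.* This step is the classical argument for Bernstein polynomials (Lorentz, 1953). Let $\theta\in\mathcal C_k$. Every value of $f$ is a weighted average of the $\theta_{pq}$, so $\delta\leqslant f\leqslant M_0$. Likewise,

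$$\partial_1f(u,\lambda)=\sum_{p=0}^{k-2}\sum_{q=0}^{k-1}(k-1)(\theta_{p+1,q}-\theta_{pq})\,b_{p,k-2}(u)\,b_{q,k-1}(\lambda)$$

is a weighted average of numbers of modulus at most $\|\partial_1f_0\|_\infty+2\eta\leqslant M_1$. By symmetry $\|\partial_2f\|_\infty\leqslant M_2$, so $f\in\Theta$. The binomial variance gives $\sum_pb_{p,k-1}(x)\,|\frac p{k-1}-x|\leqslant\frac1{2\sqrt{k-1}}$, and hence

$$\|f-f_0\|_\infty\leqslant\frac\eta k+\frac{M_1+M_2}{2\sqrt{k-1}}<C_1k^{-1/2}$$

for a constant $C_1$ that does not depend on $k$.

*Step 2: the probability of the cube.* The vector $w=(G(R_{pq}))$ has a Dirichlet distribution. Its parameters $\alpha_{pq}=MG_0(R_{pq})$ are positive and sum to $M$. The map $(\tau,w)\mapsto\theta=k^2\tau w$, with one coordinate of $w$ eliminated, has Jacobian $k^{2k^2}\tau^{k^2-1}$. Moreover, $\tau$ equals the arithmetic mean $\bar\theta$ of the $\theta_{pq}$. So $\theta$ has the continuous density

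$$\psi(\theta)=\Gamma(M)\,k^{-2M}\,\pi_\tau(\bar\theta)\,\bar\theta^{\,1-M}\prod_{p,q}\frac{\theta_{pq}^{\alpha_{pq}-1}}{\Gamma(\alpha_{pq})},\qquad\theta\in(0,\infty)^{k^2}.$$

By Step 1,

$$\Pi_{BD}\big(U_\infty(C_1k^{-1/2})\big)\geqslant\rho_1(k)\rho_2(k)\int_{\mathcal C_k}\psi(\theta)\,\mathrm d\theta . \tag{B.6}$$

On $\mathcal C_k$ the mean $\bar\theta$ ranges over an interval of positive length, where $\pi_\tau$ cannot vanish identically. So the right-hand side is positive. As $k$ is arbitrary, the first assertion follows.

Now assume $\mathcal A$.3 (d), so that $ck^{-2}\leqslant\alpha_{pq}\leqslant M$. On $\mathcal C_k$, all $\theta_{pq}$ and $\bar\theta$ lie in $[\delta,M_0]$. Thus $\pi_\tau(\bar\theta)\bar\theta^{1-M}\geqslant c$. Because $1/\Gamma(\alpha)=\alpha/\Gamma(1+\alpha)$, each factor of the product in $\psi$ is at least $ck^{-2}$. The right-hand side of (B.6) is therefore at least

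$$\rho_1(k)\rho_2(k)\cdot ck^{-2M}\,(ck^{-2})^{k^2}\,(2\eta/k)^{k^2}\geqslant\exp(-Ck^2\ln k).$$

For small $r$, the choice $k=\lceil C_1^2/r^2\rceil$ gives the second assertion. $\square$

### B.4 Proof of posterior consistency and the contraction rate in Theorem 3.2

Let $r,s>0$, and insert (B.1) into the definition of the posterior. The term $\int\varphi_{f_0}$ cancels. By (B.2), $\Delta\geqslant cr^2$ on $U_2^c(r)$ and $\Delta\leqslant Cs^2$ on $U_\infty(s)$. Restrict the integral in the denominator to $U_\infty(s)$. Since $\Pi_0\geqslant\Pi_{BD}$ on subsets of $\Theta$, Theorem B.1 gives

$$\Pi_T^{(i)}\big(U_2^c(r)\big)\leqslant\frac{\exp\big[n(2Z_T+Cs^2-cr^2)\big]}{\Pi_{BD}(U_\infty(s))}. \tag{B.7}$$

(a) Fix $r$, and fix $s$ so small that $Cs^2\leqslant cr^2/2$ in (B.7). The denominator is then a positive constant by Theorem 3.1. Since $n\to\infty$ and $Z_T\to0$ in probability, $\Pi_T^{(i)}(U_2^c(r))\to0$ in probability for every $r>0$. By (B.3) we have $U_\infty^c(r)\subset U_2^c(r^2/C)$, and (a) follows.

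(b) Take $r=M_Tr_T$ and $s=(\ln T/T)^{1/6}\leqslant r_T$. By Theorem 3.1,

$$-\ln\Pi_{BD}(U_\infty(s))\leqslant Cs^{-4}\ln T=CTs^2\leqslant Cnr_T^2 .$$

Hence (B.7) becomes

$$\Pi_T^{(i)}\big(U_2^c(M_Tr_T)\big)\leqslant\exp\Big[nr_T^2\Big(\frac{2Z_T}{r_T^2}+C-cM_T^2\Big)\Big].$$

As $r_T^2\geqslant m^{-1/2}$, Theorem B.1 and Markov's inequality show that $Z_T/r_T^2$ is bounded in probability. Since $M_T\to\infty$ and $nr_T^2\to\infty$, the right-hand side tends to $0$ in probability. $\square$

*Remark.* The positivity of $g_0$ in $\mathcal A$.3 (d) can be relaxed. Section B.3 works equally well if $G_0(R_{pq})\geqslant ck^{-\gamma}$ for some fixed $\gamma$.

Topological support alone, however, does not give a polynomial rate. Let $\tau_0=\int f_0$, and suppose that $\pi_\tau$ vanishes only at $\tau_0$, with $\pi_\tau(x)\leqslant\exp(-e^{1/|x-\tau_0|})$ nearby. A prior draw satisfies $\int f=\tau$, so $|\tau-\tau_0|\leqslant\|f-f_0\|_2$. The ball $U_2(1/(2\ln T))$ then has prior mass $O(e^{-T^2})$. By (B.1), the posterior density with respect to $\Pi_0$ is at most $e^{n(2Z_T+C)}$. The posterior mass of this ball therefore tends to $0$ in probability.
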